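\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Affine Sparse Subspace Clustering Beyond Affine Independence: A Sharp Threshold for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine sparse subspace clustering (ASSC) writes each data point as an affine combination of the others with least $\ell_1$ norm. Li, You and Vidal proved that it is subspace-preserving, wherever the samples lie, if the subspaces are affinely independent. In this paper, we extend that guarantee to dependent subspaces with no additional assumption on the samples. We first show that ASSC itself admits no such extension. We then introduce a polynomial-time variant ASSC$_\eta$, which selects the dictionary of each point, and an angular condition called $\eta$-independence. At $\eta=0$ these are ASSC and affine independence. For subspaces of dimension $d$, the guarantee holds for all $\eta\le 1/(d+1)$, and no algorithm can provide it for any larger $\eta$. With $M$ samples in general position per subspace, the exact threshold is the coherence of an optimal packing of $M$ lines in $\RR^{d+1}$. We also obtain exact clustering. For $n$ random subspaces, ambient dimension $O(d^2(d+\log n))$ suffices for all data sets at once, whereas independence needs $n(d+1)-1$. For $N$ points in randomly rotated clusters of arbitrary shape, each with $2d+2$ points in general position, dimension $O(d\log N)$ suffices.
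\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata} arising in motion segmentation, face clustering and system identification often concentrate on several low-dimensional subspaces. Sparse subspace clustering (SSC) \cite{EV09,EV13} separates such data by representing every point through the remaining ones with coefficients of least $\ell_1$ norm. A representation is \emph{subspace-preserving} if it uses only points from the cluster of the represented point. Much of the theory of SSC consists of conditions for this property.

\myparagraph{Affine Subspace Clustering}
We study the case in which the subspaces need not contain the origin.

\begin{problem}[\bf Affine subspace clustering]
We are given $X=[x_1,\dots,x_N]\in\RR^{D\times N}$. The indices are divided into unknown nonempty clusters $I_1,\dots,I_n$, and the points of $I_\ell$ lie in an unknown affine subspace $\A_\ell$ of dimension $d_\ell$. The task is to find the clusters.
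\end{problem}

\myparagraph{Affine Sparse Subspace Clustering}
For each $j$, affine SSC (ASSC) \cite{EV09} solves
\begin{equation}\label{eq:assc}
\min_{c}\ \|c\|_1\quad\text{s.t.}\quad x_j=Xc,\ \ \mathbf 1^\top c=1,\ \ c_j=0 .
\end{equation}
Li, You and Vidal \cite{LYV18} proved that all optimal solutions are subspace-preserving if the subspaces are affinely independent. Their theorem asks only that the other points of the cluster span its subspace, so it allows arbitrarily skewed data. You, Li, Robinson and Vidal \cite{YLRV19} extended it to other regularizers and to random subspaces. Independence is restrictive, however: $n$ subspaces of dimension $d$ need $D\ge n(d+1)-1$.

Guarantees for $\ell_1$ minimization on dependent subspaces involve the samples, through singular values, inradii, dual certificates or null spaces \cite{EV13,SC12,RVY19,Kaba21}. This sensitivity is a recognized weakness \cite{AYR16,Xin17}. Nonconvex penalties reduce it \cite{Xin17,Yang16}, but their guarantees do not come with polynomial-time solvers, and exhaustive search for dependent points examines about $N^{d+2}$ subsets. Tensor methods \cite{Chandra23,Bhaskara24} pass beyond independence by making lifted subspaces independent. The degree of the lift, and with it the number of samples needed per subspace, must grow with $\log n/\log D$. We know of no earlier polynomial-time guarantee that retains the data hypothesis of \cite{LYV18} while $D$ grows only logarithmically with $n$.

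\myparagraph{Paper Contributions}
We give such a guarantee and determine its exact range.
\begin{itemize}[leftmargin=*]
\item \emph{Necessity of independence for ASSC.} On dependent arrangements, \eqref{eq:assc} fails for some data in general position, however many samples are taken. The method must therefore be changed.
\item \emph{Recovery beyond independence.} We solve \eqref{eq:assc} over a dictionary selected by merging spans at a threshold $\eta$. This is subspace-preserving on $\eta$-independent arrangements for $\eta\le1/(d+1)$, and for larger $\eta$ when there are more samples (Theorem~\ref{thm:main}). The theorem of \cite{LYV18} is the case $\eta=0$.
\item \emph{A sharp threshold.} For every dimension and sample size, our range of $\eta$ is the largest possible for any algorithm (Theorem~\ref{thm:sharp}).
\item \emph{Exact clustering.} The clusters themselves are recovered, without the interior points required in \cite{LYV18}.
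\item \emph{Random models.} The required ambient dimension becomes logarithmic in $n$, with no assumption that the samples are well spread (Table~\ref{tab:dim}).
\end{itemize}

Several ingredients are borrowed. Growing or merging spans appears in \cite{Kanatani01,Ma07,Park14,WWS16}, thresholding of inner products in \cite{HB15}, and restricted dictionaries in \cite{EV11}. The constant $1/(d+1)$ comes from the bound behind the spark estimate of Donoho and Elad \cite{DE03}. Our additions are the analysis of merging for arbitrary data through line packings and the matching lower bound.

\myparagraph{Paper Outline}
Section~\ref{sec:prelim} collects background. Section~\ref{sec:assc} treats unmodified ASSC, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:conclusion} concludes. Auxiliary proofs are in the Appendix.

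\section{Preliminaries on Affine Geometry and Packings}
\label{sec:prelim}

We assume throughout that $0\notin\A_\ell$ for every $\ell$. This can always be arranged by appending a coordinate $1$ to all points, which changes neither \eqref{eq:assc} nor affine independence. Angles are then measured in the enlarged space. If an affine subspace $\A$ avoids the origin, some linear functional equals $1$ on it. Hence $\dim\spann\A=\dim\A+1$, and points of $\A$ are affinely independent exactly when they are linearly independent.

The collection $\{\A_\ell\}_{\ell=1}^n$ is \emph{affinely independent} \cite{LYV18} if
\[
\dim\aff\Big(\bigcup\nolimits_\ell\A_\ell\Big)+1=\sum\nolimits_\ell(d_\ell+1).
\]
Write $\tilde x=(x,1)$ and $\E_\ell=\spann\{\tilde x:x\in\A_\ell\}$. The two sides above are $\dim\sum_\ell\E_\ell$ and $\sum_\ell\dim\E_\ell$. Thus affine independence means that the sum of the $\E_\ell$ is direct, as noted in \cite{YLRV19}. Two affinely independent subspaces are called \emph{affinely disjoint}.

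We identify a set of indices with the corresponding family of points. A family of $M\ge e+2$ points in an $e$-dimensional affine subspace is in \emph{general position} there if any $e+1$ of them are affinely independent. This condition has no margin: the points may lie arbitrarily close to a hyperplane or to each other. A \emph{circuit} is a minimal affinely dependent family. It consists of $e+2$ points in general position in its $e$-dimensional affine hull, for some $e\ge0$.

The \emph{coherence} of two sets with nonzero spans is
\[
\mu(\B,\B')=\max|\ip uv|,
\]
where $u\in\spann\B$ and $v\in\spann\B'$ range over unit vectors. It cannot decrease when either set is enlarged. For affine subspaces it is the supremum of $|\cos\angle(x,y)|$ over nonzero $x\in\B$ and $y\in\B'$, because the multiples of the points of $\B$ are dense in $\spann\B$.

For $M>r$, the \emph{line packing constant} \cite{CHS96} is
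\[
\gamma(M,r)=\min_{u_1,\dots,u_M}\ \max_{a\ne b}|\ip{u_a}{u_b}|,
\]
where the $u_a$ are unit vectors in $\RR^r$. The following estimates are classical, and the first is due to Welch \cite{Welch74}.

\begin{lemma}\label{lem:gamma}
For $M>r\ge1$,
\begin{equation}\label{eq:welch}
\gamma(M,r)\ge w(M,r):=\sqrt{\frac{M-r}{r(M-1)}},
\end{equation}
and $\gamma(r+1,r)=1/r$. If $0<\eta<1$ and $2M>(1+\sqrt{2/(1-\eta)})^r$, then $\gamma(M,r)>\eta$.
\end{lemma}

\section{Analysis of ASSC Based on Affine Independence}
\label{sec:assc}

In this section, we recall the known guarantee for \eqref{eq:assc} and prove a converse.

\subsection{Review of the Correctness Condition}

\begin{theorem}[{\cite[Theorem IV.1]{LYV18}}]\label{thm:lyv}
Let $j\in I_\ell$. Suppose that the subspaces are affinely independent and that $I_\ell\setminus\{j\}$ affinely spans $\A_\ell$. Then all optimal solutions of \eqref{eq:assc} are subspace-preserving.
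\end{theorem}

For a point in the relative interior of the convex hull of its cluster, \cite[Theorem IV.2]{LYV18} needs only that $\A_\ell$ miss the convex hull of the other clusters. That result does not cover extreme points, and every point of a cluster may be extreme.

\subsection{Necessity of Affine Independence}

\begin{theorem}[\bf Failure on dependent arrangements]\label{thm:converse}
Suppose that $\A_1,\dots,\A_n$ have positive dimensions, that none contains another, and that they are not affinely independent. Given any integers $N_\ell\ge d_\ell+2$, one can place $N_\ell$ points in general position on each $\A_\ell$ so that, for some $j$, no optimal solution of \eqref{eq:assc} is subspace-preserving.
\end{theorem}

\begin{proof}
We choose the points one at a time. Each avoids finitely many proper affine subsets of its subspace, so that general position holds and no point lies on two subspaces.

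Since the sum of the $\E_k$ is not direct, there are an index $\ell$ and a nonzero $v\in\E_\ell\cap\sum_{k\ne\ell}\E_k$. Choose all points of the clusters $k\ne\ell$. They span their subspaces, so $v=\sum_{i\notin I_\ell}b_i\tilde x_i$ for some $b$. Next choose an affine basis $z_0,\dots,z_{d_\ell}$ of $\A_\ell$ as data points, and expand $v=\sum_m a_m\tilde z_m$. After renumbering, $a_0\neq0$. Put $x_j=z_0$. The identity
\[
\tilde x_j=\frac1{a_0}\Big(\sum_{i\notin I_\ell}b_i\tilde x_i-\sum_{m\ge1}a_m\tilde z_m\Big)
\]
gives a feasible solution of \eqref{eq:assc}. Let $K>0$ be its $\ell_1$ norm.

Let $g$ be the affine function on $\A_\ell$ with $g(z_0)=1$ and $g(z_m)=0$ for $m\ge1$. Choose the remaining points of $I_\ell$ in the open slab $|g|<1/(2K)$. Any subspace-preserving feasible $c$ satisfies
\[
1=g(x_j)=\sum_{i\in I_\ell\setminus\{j\}}c_i\,g(x_i)\le\frac{\|c\|_1}{2K}.
\]
Its norm is at least $2K$, so it is not optimal.
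\end{proof}

Thus a guarantee for \eqref{eq:assc} on such an arrangement must assume more about the samples than general position. We avoid this by selecting the dictionary.

\section{A Geometric Analysis Beyond Affine Independence}
\label{sec:main}

Section~\ref{sec:arr} presents the method and the main theorem, and Section~\ref{sec:sharp} proves that the theorem is sharp. Sections~\ref{sec:cluster} and~\ref{sec:random} treat exact clustering and random models.

\subsection{Analysis Based on the Subspace Arrangement}
\label{sec:arr}

We require independence only inside blocks of subspaces, and an angle between different blocks.

\begin{definition}[\bf $\eta$-independent affine subspaces]
Let $0\le\eta\le1$. A collection of affine subspaces is $\eta$-independent if it can be partitioned into blocks so that each block is affinely independent and the affine hulls of any two different blocks have coherence less than $\eta$.
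\end{definition}

For $\eta=0$ there can be only one block, so $0$-independence is affine independence. The condition weakens as $\eta$ grows. It holds, with singleton blocks, whenever $\mu(\A_\ell,\A_k)<\eta$ for all $\ell\ne k$.

\begin{definition}[\bf ASSC$_\eta$]\label{def:alg}
Given $X$ and $\eta$, proceed as follows.
\begin{enumerate}[leftmargin=*]
\item Start with $N$ singleton groups. The \emph{score} of two distinct groups $G,G'$ is their coherence $\mu(G,G')$.
\item While some score is at least $\eta$, merge the pair with the largest score. Break ties lexicographically by the smallest indices of the two groups.
\item For each $j$, with $G_j$ the final group containing $j$, solve
\begin{equation}\label{eq:local}
\begin{gathered}
\min_c\ \|c\|_1\quad\text{s.t.}\quad x_j=Xc,\ \ \mathbf 1^\top c=1,\\
c_i=0\ \text{ for } i\notin G_j\setminus\{j\}.
\end{gathered}
\end{equation}
\end{enumerate}
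\end{definition}

Let $U_G$ be the orthonormal basis of $\spann G$ obtained by applying Gram--Schmidt in index order and skipping dependent points. The score is the spectral norm of $U_G^\top U_{G'}$. There are at most $N-1$ merges, and each needs one new basis and at most $N$ new scores. In exact arithmetic the cost is polynomial in $N$ and $D$, with an exponent independent of $n$ and the $d_\ell$. For $\eta=0$ all points end in one group, and \eqref{eq:local} is \eqref{eq:assc}.

The reason to merge spans is that an orthonormal basis does not record how poorly conditioned the original points were. This lets us apply packing bounds to arbitrary data.

\begin{lemma}\label{lem:packing}
Let $T$ be a set of $M\ge e+2$ data points in general position in an $e$-dimensional affine subspace that avoids the origin. If $\eta\le\gamma(M,e+1)$, then $T$ lies in a single final group.
\end{lemma}

\begin{proof}
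Suppose that the final groups cut $T$ into at least two nonempty parts. The space $\spann T$ has dimension $e+1$, and any $e+1$ points of $T$ form a basis of it. There are two cases.
\begin{itemize}[leftmargin=*]
\item Some part has at least $e+1$ points. It then spans $\spann T$, so its coherence with any other part is $1$.
\item Every part has at most $e$ points. Each part is then linearly independent, and we replace it by an orthonormal basis of its span. This gives $M$ unit vectors in $\spann T$. Two of them have an inner product of magnitude at least $\gamma(M,e+1)>0$. These two come from different parts, since vectors from one part are orthogonal.
\end{itemize}
In both cases two parts have coherence at least $\eta$. So do the two groups containing them, which contradicts the stopping rule.
\end{proof}

We can now state the main result.

\begin{theorem}[\bf Subspace-preserving recovery under $\eta$-independence]\label{thm:main}
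Suppose that $\{\A_k\}_{k=1}^n$ is $\eta$-independent, and let $j\in I_\ell$. Assume one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $x_j$ lies in the affine hull of $I_\ell\setminus\{j\}$, and $\eta\le1/(d_\ell+1)$;
\item $I_\ell$ contains $M\ge d_\ell+2$ points in general position in $\A_\ell$, and $\eta\le\gamma(M,d_\ell+1)$.
\end{enumerate}
Then \eqref{eq:local} is feasible and all its optimal solutions are subspace-preserving. In case (b), moreover, $I_\ell\subseteq G_j$.
\end{theorem}

\begin{proof}
Fix blocks as in the definition of $\eta$-independence.

\emph{Every group stays inside one block.} This is true initially. As long as it is true, two groups from different blocks have score less than $\eta$, because they lie in the affine hulls of those blocks. They are not merged, so the property persists.

\emph{The problem is feasible.} In case (a), take a minimal subset of $I_\ell\setminus\{j\}$ whose affine hull contains $x_j$. Together with $j$ it forms a circuit $T$ of $e+2$ points, where $e\le d_\ell$. Since $\eta\le1/(e+1)=\gamma(e+2,e+1)$, Lemma~\ref{lem:packing} gives $T\subseteq G_j$. Hence \eqref{eq:local} is feasible.

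In case (b), Lemma~\ref{lem:packing} puts the $M$ points in one final group $G$, so $\spann G\supseteq\A_\ell$. Any other group meeting $I_\ell$ would have score $1$ with $G$. Therefore $I_\ell\subseteq G=G_j$. At least $d_\ell+1$ of the $M$ points have an index other than $j$, and they affinely span $\A_\ell$. Hence \eqref{eq:local} is feasible.

\emph{Optimal solutions are subspace-preserving.} This step is the argument of \cite{EV09,LYV18}, applied inside a block. If $c$ is feasible, then
\[
\tilde x_j-\sum_{i\in I_\ell}c_i\tilde x_i=\sum_{i\in G_j\setminus I_\ell}c_i\tilde x_i .
\]
The left side lies in $\E_\ell$. The right side lies in the sum of the other spaces $\E_k$ of the same block. The block is affinely independent, so both sides vanish. Setting $c_i=0$ for $i\notin I_\ell$ therefore preserves feasibility. It strictly reduces $\|c\|_1$ unless $c$ is already subspace-preserving.
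\end{proof}

Taking $\eta=0$ in (a) gives Theorem~\ref{thm:lyv}. Extreme points need no separate treatment. It is also unnecessary to know $\eta$, the dimensions, or the packing constants.

\begin{corollary}[\bf Recovery without a parameter]\label{cor:free}
Continue merging until one group remains. For each $j$, let $G_j$ be the earliest group containing $j$ for which \eqref{eq:local} is feasible. If the hypotheses of Theorem~\ref{thm:main} hold for some $\eta$, then this group exists and all optimal solutions are subspace-preserving.
\end{corollary}

\begin{proof}
The run with threshold $\eta$ is an initial segment of the complete run, and it ends with a feasible group for $j$. The earliest feasible group is a subset of that group, so it lies in one block. The last step of the preceding proof applies.
\end{proof}

With enough samples, independence is needed only for pairs.

\begin{corollary}[\bf Pairwise disjoint subspaces]\label{cor:disjoint}
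For every pairwise affinely disjoint arrangement there is an $M$ with the following property. If each cluster contains $M$ points in general position in its subspace, then the rule of Corollary~\ref{cor:free}, applied to the points $\tilde x_i$, gives only subspace-preserving solutions.
\end{corollary}

\begin{proof}
The spaces $\E_\ell$ meet pairwise in $\{0\}$, so their coherences are all below some $\eta<1$. By Lemma~\ref{lem:gamma}, for large $M$ we have $\gamma(M,d_\ell+1)>\eta$ for every $\ell$. Thus condition (b) holds.
\end{proof}

The number $M$ does not depend on where the points lie. Generic $d$-dimensional subspaces are pairwise affinely disjoint once $D\ge2d+1$, whatever their number.

\subsection{Tightness of the Threshold}
\label{sec:sharp}

Above the packing constant, the data no longer determine the clusters.

\begin{theorem}[\bf Impossibility above the threshold]\label{thm:sharp}
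Let $d\ge1$, $M\ge d+2$ and $\gamma(M,d+1)<\eta\le1$. There is a set of $M^2$ points in $\RR^{(d+1)^2}$ with two clusterings such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item in each clustering, every cluster consists of $M$ points in general position in a $d$-dimensional affine subspace avoiding the origin, and these subspaces have pairwise coherence less than $\eta$;
\item for every $j$, no feasible solution of \eqref{eq:assc} is subspace-preserving for both clusterings.
\end{enumerate}
Consequently, no algorithm returns subspace-preserving representations on all inputs satisfying (i).
\end{theorem}

\begin{proof}
Take unit vectors $f_1,\dots,f_M\in\RR^{d+1}$ with $|\ip{f_a}{f_b}|<\eta$ for $a\ne b$. After a small perturbation, any $d+1$ of them are also linearly independent. Choose $h$ with $\ip h{f_a}\neq0$ for all $a$, and put $y_a=f_a/\ip h{f_a}$. The $y_a$ are in general position in the hyperplane $H=\{y:\ip hy=1\}$.

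The data points are $x_{ab}=y_a\otimes y_b$ for $1\le a,b\le M$. Row $a$ of this array lies in $\A_a=y_a\otimes H$, and column $b$ lies in $\A_b'=H\otimes y_b$. The maps $y\mapsto y_a\otimes y$ and $y\mapsto y\otimes y_b$ are linear and injective. Hence these subspaces have dimension $d$, avoid the origin, and carry their $M$ points in general position.

The unit vectors of $\spann\A_a$ are $f_a\otimes u$ with $\|u\|_2=1$, and
\[
\ip{f_a\otimes u}{f_{b}\otimes v}=\ip{f_a}{f_{b}}\ip uv .
\]
So $\mu(\A_a,\A_b)=|\ip{f_a}{f_b}|<\eta$ for $a\ne b$, and likewise for columns. In particular, each point lies on only one subspace of each family. Clustering by rows and clustering by columns both satisfy (i).

A representation of $x_{ab}$ that preserves both clusterings can use only the intersection of row $a$ and column $b$. That is $x_{ab}$ itself, which is excluded. This proves (ii). An algorithm receives the same input under both clusterings, so its output is wrong for at least one of them.
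\end{proof}

A randomized algorithm likewise fails with probability at least $1/2$ for one of the clusterings. Since $\gamma(d+2,d+1)=1/(d+1)$, both parts of Theorem~\ref{thm:main} are sharp, including the endpoints. This concerns the class of $\eta$-independent arrangements; a particular arrangement outside the range may still be solvable.

\subsection{Connectivity and Exact Clustering}
\label{sec:cluster}

Subspace-preserving coefficients may leave a cluster disconnected. We repair this with a standard notion from matroid theory \cite{Oxley11}. Link two points of a set if some circuit inside the set contains both. The resulting connected classes are its \emph{components}. A set with one component is \emph{indecomposable}.

Components can be found by Gaussian elimination, as in \cite{Gear98}. Choose an affine basis from the set, and join every other point to the basis points that occur in its expansion. Each expansion is a relation $\sum_ic_i\tilde x_i=0$ supported on a circuit, and these relations span all others. Hence every relation splits along the connected components of this graph, and by minimality every circuit lies in one of them. They are therefore the components of the set.

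\begin{theorem}[\bf Exact clustering]\label{thm:exact}
Suppose that the subspaces are $\eta$-independent. Assume that each cluster $I_\ell$ either is indecomposable with $\eta\le1/(d_\ell+1)$, or satisfies condition (b) of Theorem~\ref{thm:main}. Then the components of the final groups of ASSC$_\eta$ are exactly $I_1,\dots,I_n$.
\end{theorem}

\begin{proof}
Each group lies in an affinely independent block. Any relation among its points therefore splits into relations within single clusters. So every circuit of a group lies in one cluster, and the same holds for every component.

It remains to show that each cluster is indecomposable and lies in one group. In the first case, Lemma~\ref{lem:packing} puts each circuit of $I_\ell$ inside a group, and indecomposability then puts all of $I_\ell$ in one group. In the second case, $I_\ell$ lies in one group by Theorem~\ref{thm:main}. Any $d_\ell+2$ of its $M$ points in general position form a circuit $T$ spanning $\A_\ell$. Every other point of $I_\ell$ forms a circuit with a nonempty subset of $T$, so $I_\ell$ is indecomposable.
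\end{proof}

The clustering result \cite[Corollary IV.6]{LYV18} assumes independence and a data point in the relative interior of the convex hull of each cluster. Such a point gives a relation with one negative coefficient and all other coefficients in the cluster positive. The coefficients on each component sum to zero, so the cluster is indecomposable. Theorem~\ref{thm:exact} thus weakens both assumptions.

\subsection{Analysis Under Random Models}
\label{sec:random}

In this subsection all subspaces have dimension $d\ge1$, and $0<\varepsilon<1$. In the random model of \cite{YLRV19}, the offset and the $d$ direction vectors of each subspace are independent and uniform on the unit sphere. The spans of the subspaces are then independent and uniformly distributed.

\begin{theorem}[\bf Random subspaces, all data sets]\label{thm:uniform}
Let $0<\eta\le1$. In this model, if
\[
D\ge 8\eta^{-2}\big(5(d+1)+\log(n^2/\varepsilon)\big),
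\]
then the subspaces are $\eta$-independent with probability at least $1-\varepsilon$.
\end{theorem}

On this event, Theorems~\ref{thm:main} and~\ref{thm:exact} apply even to data chosen after the subspaces have been seen. A smaller dimension suffices when the shape of each cluster is fixed first. For this we replace the score in Definition~\ref{def:alg} by the \emph{entrywise score}, the largest absolute entry of $U_G^\top U_{G'}$.

Let $p_\ell$ be the unit vector pointing to the point of $\A_\ell$ nearest the origin. Let $V_\ell$ be an orthonormal basis of the direction space of $\A_\ell$. Put
\[
W_\ell=[\,p_\ell,\ V_\ell/\sqrt d\,],\qquad \alpha=\max_{\ell\ne k}\|W_\ell^\top W_k\|_F .
\]
This is an affine analogue of the affinity in \cite{SC12}.

\begin{theorem}[\bf Randomly rotated clusters of arbitrary shape]\label{thm:rotated}
Fix any data set in which each cluster contains $M\ge d+2$ points in general position in its subspace. Set
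\[
\eta=w(M,d+1),\qquad t=\log\big(N^2(d+2)^3/\varepsilon\big).
\]
Apply independent random orthogonal maps $Q_1,\dots,Q_n$ to the clusters. Assume one of the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item each $Q_\ell$ is uniform on $O(D)$, and $D\ge2t/\eta^2$;
\item each $Q_\ell$ is uniform on the orthogonal group of the direction space of $\A_\ell$ and fixes its orthogonal complement, and $\alpha<\eta/(2t)$.
\end{enumerate}
Then, with probability at least $1-\varepsilon$, the final groups of ASSC$_\eta$ with the entrywise score are exactly the clusters. In that case \eqref{eq:local} is feasible for every $j$, and its solutions are subspace-preserving.
\end{theorem}

For $M=2d+2$, the condition in (i) is $D\ge(4d+2)t$. In (ii) the subspaces do not move and need not be affinely disjoint. Two subspaces that share $k$ directions and are otherwise orthogonal have $\|W_1^\top W_2\|_F=\sqrt k/d$. With $M=2d+2$, the number $k$ may thus be of order $d/t^2$. The random models of \cite{SC12,Park14,HB15} draw points independently and uniformly from a sphere, whereas here a whole cluster shares one rotation.

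\begin{table}[t]
\centering
\caption{Sufficient ambient dimension for fixed $\varepsilon$, with $M$ points in general position per cluster. Affine independence requires $n(d+1)-1$.}
\label{tab:dim}
\begin{tabular}{c|c|c|c}
\hline
$M$ & $\eta^{-2}$ & All data sets & Rotated clusters\\
 & & (Theorem~\ref{thm:uniform}) & (Theorem~\ref{thm:rotated}(i))\\
\hline
$d+2$ & $(d+1)^2$ & $O(d^2(d+\log n))$ & $O(d^2\log N)$\\
$2d+2$ & $2d+1$ & $O(d(d+\log n))$ & $O(d\log N)$\\
$3^{d+1}$ & $4$ & $O(d+\log n)$ & \\
\hline
\end{tabular}
\end{table}

\section{Illustrative Examples}
\label{sec:examples}

\subsection{Four Dependent Lines in $\RR^7$}

Let $v_1,\dots,v_4\in\RR^3$ be the unit vertices of a regular tetrahedron, so that $\sum_kv_k=0$. Let $e_1,\dots,e_4$ be the standard basis of $\RR^4$, and let $\A_k$ consist of the points $z_k(s)=(e_k,sv_k)$ with $s\in\RR$. The affine hull of these lines has dimension $6$, so they are dependent. Their pairwise coherence is $1/3$. Sample $s=0,1,10$ on $\A_1$, and $s=-10,0,10$ on the other lines.

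The only subspace-preserving representation of $z_1(10)$ is $10z_1(1)-9z_1(0)$, which has norm $19$. The representation
\[
z_1(10)=z_1(0)+\tfrac12\sum_{k=2}^4\big(z_k(-10)-z_k(10)\big)
\]
has norm $4$, so ASSC fails. By Theorem~\ref{thm:main}, ASSC$_{1/2}$ succeeds.

The example also shows why spans are recomputed. The cosine between $z_2(0)$ and either other sample of its line is $1/\sqrt{101}$. The points $z_2(10)$ and $z_3(10)$ have the larger absolute cosine $100/303$. No threshold on pairwise cosines therefore recovers the lines. Once $z_2(10)$ and $z_2(-10)$ are merged, however, $z_2(0)$ has score $1$ with their group.

\subsection{Nine Points on a Saddle}

Consider the points $(1,s,s',ss')$ with $s,s'\in\{0,\pm\sqrt3\}$. Fixing $s$ gives three lines with three points each, and so does fixing $s'$. In both families the pairwise coherence is exactly $1/2$. This is the case $d=1$, $M=3$ of Theorem~\ref{thm:sharp}. Three distinct samples per line always suffice when all coherences are below $1/2$, and can be ambiguous at $1/2$.

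\section{Conclusion}
\label{sec:conclusion}

We have shown that affine independence is the limit of ASSC on arbitrary data. We have also shown that a polynomial-time choice of dictionary extends the guarantee to $\eta$-independent arrangements, up to a line packing constant that no algorithm can exceed.

Like Theorem~\ref{thm:lyv}, our results concern noiseless data. A version with noise would need a quantitative form of general position. In addition, coherence depends on the origin and on the inner product. Our deterministic theorems hold for any choice of these, and we leave open how to find the best choice from the data.

\appendix

\subsection{Proof of Lemma~\ref{lem:gamma}}

The Gram matrix $\Gamma$ of $M$ unit vectors in $\RR^r$ has trace $M$ and rank at most $r$, so $\|\Gamma\|_F^2\ge M^2/r$. If its off-diagonal entries are at most $\gamma$ in magnitude, then $M+M(M-1)\gamma^2\ge M^2/r$. This is \eqref{eq:welch}. For $M=r+1$ the bound is $1/r$, and the regular simplex attains it.

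Now suppose that $|\ip{u_a}{u_b}|\le\eta$ for all $a\ne b$. The $2M$ points $\pm u_a$ are at mutual distance at least $\rho=\sqrt{2(1-\eta)}$. The open balls of radius $\rho/2$ around them are disjoint and lie in a ball of radius $1+\rho/2$. Comparing volumes gives $2M\le(1+2/\rho)^r$, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

We use two standard facts. First, if $\theta$ is uniform on the unit sphere of $\RR^m$ and $b$ is a unit vector, then for $s\ge0$ \cite{Tkocz12},
\begin{equation}\label{eq:cap}
\Pr\big(|\ip\theta b|\ge s\big)\le2e^{-ms^2/2}.
\end{equation}
Second, the unit sphere of $\RR^r$ has a $1/4$-net $\mathcal N$ with at most $9^r$ elements, and $\|B\|_2\le2\max_{u,v\in\mathcal N}|u^\top Bv|$ for every $r\times r$ matrix $B$ \cite[Sections 4.2 and 4.4]{Vershynin18}.

Let $r=d+1$. The spans of the subspaces have the same joint law as the ranges of independent uniform $D\times r$ matrices $P_\ell$ with orthonormal columns. If $\|P_\ell^\top P_k\|_2\ge\eta$, then $|\ip{P_\ell u}{P_kv}|\ge\eta/2$ for some $u,v\in\mathcal N$. For $\ell\ne k$, these two vectors are independent and uniform on the sphere. By \eqref{eq:cap} and a union bound, some pair of subspaces has coherence at least $\eta$ with probability at most
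\[
n^2\,81^{r}e^{-D\eta^2/8}\le\varepsilon,
\]
where we used $\log 81<5$. Outside this event, singleton blocks show that the subspaces are $\eta$-independent. \qed

\subsection{Proof of Theorem~\ref{thm:rotated}}

All scores in this proof are entrywise. The \emph{local run} of $I_\ell$ is the merging procedure applied to that cluster alone.

\emph{Step 1: each local run ends with one group.} Suppose it ends with at least two. If some group spans the $(d+1)$-dimensional span of the cluster, take a basis vector of another group. It has an inner product of magnitude at least $1/\sqrt{d+1}\ge\eta$ with one of the first group's basis vectors.

Otherwise, each group contains at most $d$ of the $M$ points in general position, and these are linearly independent. The bases of the groups then contain at least $M$ vectors in total. By \eqref{eq:welch}, two of them have an inner product of magnitude at least $\eta>0$, and they belong to different groups. Both cases contradict the stopping rule.

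\emph{Step 2: reduction to finitely many vectors.} Call the columns of $U_G$, for all groups $G$ occurring in the local run of $I_\ell$, the \emph{test vectors} of that cluster. There are $|I_\ell|$ singletons and $|I_\ell|-1$ merged groups, so all clusters together have at most $L=N(d+2)$ test vectors. Gram--Schmidt commutes with orthogonal maps. Hence the groups of a local run do not depend on $Q_\ell$, and its test vectors are the images under $Q_\ell$ of fixed unit vectors in $\spann\A_\ell$.

Let $\Omega$ be the event that $|\ip u{u'}|<\eta$ for all test vectors $u,u'$ of different clusters. We claim that on $\Omega$, every state of the full run consists of one state of each local run. This holds initially. While it holds, groups from different clusters have score below $\eta$, so the next merge takes place inside some cluster. The merged pair comes first among all pairs by score and tie-breaking, so it also comes first inside that cluster. It is thus the next merge of the local run, which proves the claim.

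The full run stops only when all local runs have stopped. By Step 1, its final groups on $\Omega$ are the clusters. It remains to show that $\Pr(\Omega)\ge1-\varepsilon$.

\emph{Step 3: case (i).} Test vectors of different clusters are independent and uniform on the sphere. There are at most $L^2/2$ pairs, so \eqref{eq:cap} gives
\[
1-\Pr(\Omega)\le L^2e^{-D\eta^2/2}\le L^2e^{-t}\le\varepsilon .
\]

\emph{Step 4: case (ii).} The columns of $[p_\ell,V_\ell]$ form an orthonormal basis of $\spann\A_\ell$. A test vector of $I_\ell$ therefore has the form
\[
u=W_\ell\xi,\qquad \xi=(a,\sqrt d\,R_\ell z),
\]
where $a$ and $z$ are fixed, $a^2+\|z\|_2^2=1$, and $R_\ell$ is uniform on $O(d)$. Fix $b=(b_0,b')\in\RR^{d+1}$. By \eqref{eq:cap} and $2t\ge1$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:xi}
|\ip b\xi|\le|b_0||a|+\sqrt{2t}\,\|b'\|_2\|z\|_2\le\sqrt{2t}\,\|b\|_2 .
\end{equation}
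Let $u'=W_k\xi'$ be a test vector of another cluster, and put $B=W_\ell^\top W_k$. Apply \eqref{eq:xi} to $\xi'$ and each of the $d+1$ rows of $B$ to get $\|B\xi'\|_2\le\sqrt{2t}\,\|B\|_F$. Then condition on $\xi'$, which is independent of $\xi$, and apply \eqref{eq:xi} with $b=B\xi'$. Outside an event of probability at most $2(d+2)e^{-t}$,
\[
|\ip u{u'}|=|\xi^\top B\xi'|\le2t\|B\|_F\le2t\alpha<\eta .
\]
A union bound over the pairs gives $1-\Pr(\Omega)\le L^2(d+2)e^{-t}=\varepsilon$. \qed

\end{document}
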